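# How far relay self-oscillation extends beyond second order, stable, nonminimum phase plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabi proved that an ideal relay in feedback with a stable, nonminimum phase, second order plant $G$ of positive DC gain has one globally attracting limit cycle. We determine, up to constants, how much unmodelled dynamics this guarantee tolerates. Consider the plants of order at most $n$ whose poles lie to the left of the line $\operatorname{Re}s=-\alpha$, and whose relative deviation from $G$ on that line is at most $\varepsilon$. For all sufficiently small $\alpha>0$ and all $n\ge12$, with constants depending only on $G$, we prove the following. (a) If $\varepsilon\le c_1\alpha/\log n$, then every such plant has exactly one limit cycle, and it attracts every solution that does not end by sliding to the origin. (b) If $\varepsilon\ge c_2\alpha/\log n$, then there is no bound on the number of attracting, symmetric, unimodal limit cycles of such plants, even with $n$ and $\alpha$ fixed.

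We also show that Rabi's qualitative hypotheses alone allow arbitrarily many limit cycles at order three.

## I. Introduction

How closely must a plant resemble a second order model before the outcome of a relay experiment is guaranteed? We answer this for the models

$$G(s)=\frac{\gamma-\kappa s}{s^2+a_1s+a_2},\qquad \gamma,\kappa,a_1,a_2>0. \tag{1}$$

A limit cycle of a relay feedback system (RFS) is *symmetric* if reflection in the origin preserves it. It is *unimodal* if the relay switches twice per period. Rabi [1] proved that the RFS with plant (1) has a unique limit cycle, and that this cycle is symmetric, unimodal and globally attracting. His main task was to exclude a sequence of alternately attracting and repelling cycles.

In relay autotuning [2], the real plant has modes that the model omits. If the plant has order $n$ and its modes decay faster than $e^{-\alpha t}$, we show that the tolerable relative error, measured on $\operatorname{Re}s=-\alpha$, is of order $\alpha/\log n$. A constant factor beyond this, alternating sequences of cycles occur, and they can be arbitrarily long.

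### A. Previous results

*1) Conditions for global convergence.* Tsypkin [3] and Åström [4] give tests for the existence and local stability of a cycle. Gonçalves, Megretski and Dahleh [5] give matrix inequalities that certify global stability for a given plant.

The closest antecedent of our positive result is due to Megretski [6]. He treats plants of any order whose step response resembles that of (1). His conditions are in the time domain, and include an $\ell^1$ bound on a linearized recursion for the switching intervals. We also use a recursion for these intervals. We estimate it in a weighted $\ell^2$ norm from a frequency response bound alone, and we prove that the resulting tolerance cannot be improved by more than a constant factor.

*2) Robustness of oscillations.* Georgiou and Smith [7] prove that oscillatory behaviour of a relay relaxation oscillator persists under gap metric perturbations. Jönsson and Megretski [8] develop a small gain theory for the persistence and local stability of cycles with smooth nonlinearities. Che and Forni [9] measure uncertainty on a shifted axis, as we do. For saturating nonlinearities they obtain margins that do not involve the order of the perturbation. Our examples show that no such margin can guarantee uniqueness of the relay cycle of (1).

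*3) Coexisting cycles.* Di Bernardo, Johansson and Vasca [10] exhibit asymmetric and sliding cycles in third order RFS. Tong, Grussler and Chong [11] find multiple oscillations in discrete time loops with delay. That a resonator can pull an oscillator into two different stable frequencies goes back to van der Pol [12]. We know of no earlier matching bounds in terms of the plant order.

### B. Outline of the rest of the paper

Section II defines the class of plants. Section III recalls the tests for a cycle and states our theorems. Sections IV and V treat errors below and above the threshold, and Section VI treats order three. The Appendix concerns sliding solutions.

The logarithm arises as follows. The $k$th harmonic of the relay output can change the slope of the equation for the period by about $\varepsilon/(\alpha k)$. A plant of order $n$ can resonate with about $n$ harmonics.

## II. Preliminary definitions

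Let $(A,B,C)$ be a minimal realization of a stable, strictly proper plant $P$. The RFS is

$$\dot z=Az-B\sigma,\qquad y=Cz,\qquad \sigma\in\operatorname{Sign}(y),$$

where $\operatorname{Sign}(0)=[-1,1]$. Solutions are understood in Filippov's sense and need not be unique. A cycle is *attracting* if it is orbitally asymptotically stable.

**Definition II.1.** A solution *slides to the origin* if $y(t)=0$ for all large $t$ and $z(t)\to0$. The RFS *self-oscillates* if it has an attracting limit cycle to which every solution converges, except those that slide to the origin.

Some exception is unavoidable, because $z\equiv0$ is always a solution.

**Definition II.2.** Fix $G$ as in (1). The class $\mathcal P(n,\alpha,\varepsilon)$ consists of the real, rational, strictly proper plants $P$ of order at most $n$, with all poles in $\operatorname{Re}s<-\alpha$, such that

$$|P(s)-G(s)|\le\varepsilon|G(s)|\qquad\text{on }\operatorname{Re}s=-\alpha .$$

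The *radius* $r(n,\alpha)$ is the supremum of those $\varepsilon$ for which the RFS self-oscillates for every plant in the class.

We write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on $G$. Constants in $O(\cdot)$ may also depend on the plant and the solution. We assume $n\ge3$ and $0<\alpha\le\alpha_0$. Here $\alpha_0\le1/2$ depends only on $G$, and will be decreased finitely many times. To begin with, we require the poles of $G$ to lie in $\operatorname{Re}s<-2\alpha_0$.

Put $K=P-G$. The maximum principle, applied to $(s+1)K$, gives

$$|K(s)|\lesssim\frac{\varepsilon}{1+|s|}\qquad\text{for }\operatorname{Re}s\ge-\alpha. \tag{2}$$

For small $\varepsilon$ it follows that $P(0)>0$. Also $|CB+\kappa|\le\varepsilon\kappa$, so $P$ has relative degree one and $CB<0$. By Rouché's theorem $P$ has exactly one zero in $\operatorname{Re}s>-\alpha$, and these signs make it positive. Thus $P$ satisfies all the hypotheses of [1] except the one on the order.

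## III. Theorems delimiting self-oscillations

### A. Tests for a symmetric, unimodal cycle

This subsection restates the classical tests [3], [4]. Let $g$ be the impulse response of $P$, and let $P(0)+H(t)$ be its step response. Take $\sigma$ to be the square wave of half period $T$ that equals $1$ on $(0,T)$. On $[0,T]$, the periodic output is

$$y_T(t)=-P(0)-2\sum_{j\ge0}(-1)^jH(t+jT). \tag{3}$$

Define

$$F(T)=y_T(T)=-y_T(0)=-P(0)+2\sum_{j\ge1}(-1)^jH(jT), \tag{4}$$

$$\chi_T(\zeta)=2\sum_{j\ge1}(-1)^jg(jT)\,(1+\zeta+\dots+\zeta^{j-1}). \tag{5}$$

Then $\chi_T(0)=\dot y_T(T)$ and $\chi_T(1)=F'(T)$.

Call $T$ *regular* if $F(T)=0$, if $y_T>0$ on $(0,T)$, and if $\dot y_T(0)>0>\dot y_T(T)$. A regular $T$ gives a symmetric, unimodal periodic solution with transversal switchings. Regularity persists under any perturbation that keeps $F(T)=0$ and changes $t\mapsto y_T(tT)$ sufficiently little in $C^1[0,1]$.

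**Lemma III.1.** Let $T$ be regular. If $\chi_T$ has no zero in $|\zeta|\le1$, then the cycle is attracting. If $\chi_T$ has a zero in $|\zeta|<1$, then the cycle is unstable.

*Proof.* Put $E=-e^{AT}$. The velocity just before time $T$ is $V=2\sum_{j\ge1}E^jB$. The map that sends a state to the negative of its next switching point has Jacobian $J=(I-VC/(CV))E$. The rank one determinant formula gives

$$\det(I-\zeta J)=\det(I-\zeta E)\,\frac{C(I-\zeta E)^{-1}V}{CV}=\det(I-\zeta E)\,\frac{\chi_T(\zeta)}{\chi_T(0)}. \tag{6}$$

The factor $\det(I-\zeta E)$ does not vanish for $|\zeta|\le1$. ∎

### B. The second order theorem

The observer realization of (1) is

$$\dot x_1=-a_2x_2-\gamma\sigma,\qquad \dot x_2=x_1-a_1x_2+\kappa\sigma, \tag{7}$$

with output $x_2$.

**Theorem III.2 (Rabi [1]).** For $\xi>-\kappa$, the solution of (7) with $\sigma=1$ starting at $(\xi,0)$ first returns to the line $x_2=0$ at a point $(-\varphi(\xi),0)$. Here $\varphi(\xi)>\kappa$ and $0<\varphi'(\xi)<1$. All iterates of $\varphi$ converge to its unique fixed point $\xi_*$.

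Let $\Gamma$ be the resulting cycle and $T_0$ its half period, which is regular. Put $\rho=\varphi'(\xi_*)$.

A solution arriving at $x_2=0$ from above has $x_1\le-\kappa$. Equality is impossible, because it would give $\dot x_2=0$ and $\ddot x_2=-\gamma<0$. Hence solutions starting off the segment $[-\kappa,\kappa]\times\{0\}$ are unique and cross transversally. They converge to $\Gamma$, uniformly on compact sets of initial states.

Write $F_G$ for the function (4) of $G$, and $\chi_G$ for its function (5) at $T_0$. The eigenvalues of $J$ are $0$ and $\rho$. By (6), $\chi_G$ has no zero in the closed unit disc. Since $\chi_G(0)<0$, we get

$$F_G'(T_0)=\chi_G(1)<0. \tag{8}$$

### C. Main results

**Theorem III.3.** For every plant $G$ of the form (1), there are $\alpha_0,c_1,c_2>0$ such that the following hold whenever $0<\alpha\le\alpha_0$.

(a) If $n\ge3$, then the RFS self-oscillates for every plant in $\mathcal P(n,\alpha,c_1\alpha/\log n)$. Its limit cycle is symmetric and unimodal, and it attracts almost every initial state.

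(b) If $n\ge12$ and $M\ge1$, then some plant in $\mathcal P(n,\alpha,c_2\alpha/\log n)$ has $2M-1$ symmetric, unimodal limit cycles which, in order of period, are alternately attracting and unstable. Of these, $M$ are attracting.

Consequently, for $n\ge12$,

$$c_1\frac{\alpha}{\log n}\le r(n,\alpha)\le c_2\frac{\alpha}{\log n}.$$

The constant $c_2$ does not depend on $M$. We do not compute the constants. The cycles in (b) have nearly equal periods. If closeness to a fixed $G$ is dropped, then order three suffices for cycles of widely different periods.

**Theorem III.4.** For every $M\ge1$ there is a stable third order plant, with one positive zero, one negative zero and positive DC gain, whose RFS has at least $M$ symmetric, unimodal limit cycles. These $M$ cycles are unstable, and their half periods are close to $2\pi,4\pi,\dots,2\pi M$.

The next three sections prove Theorem III.3(a), Theorem III.3(b) and Theorem III.4 in turn. Auxiliary symbols are local to each section.

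## IV. Case of an error below the threshold

Let $P\in\mathcal P(n,\alpha,\varepsilon)$, and put

$$\eta=\frac{\varepsilon\log n}{\alpha},\qquad \beta=\frac\alpha2,\qquad \mathcal I=[0.9T_0,\,1.1T_0].$$

Throughout this section, $\eta$ is smaller than a constant depending only on $G$. Note that $\varepsilon\le\eta$. Let $e$ be the impulse response of $K$, extended by zero to $t<0$.

### A. Bounds on the impulse response

For $\Omega\ge n$, split $K=K^\flat+K^\sharp$, where

$$K^\flat=\frac{\Omega K}{s+\Omega},\qquad K^\sharp=\frac{sK}{s+\Omega}.$$

Split $e=e^\flat+e^\sharp$ accordingly. By (2), on $\operatorname{Re}s\ge-\alpha$,

$$|K^\flat(s)|\lesssim\frac{\varepsilon\Omega}{(1+|s|)(\Omega+|s|)},\qquad |K^\sharp(s)|\lesssim\frac\varepsilon\Omega. \tag{9}$$

The next argument is the one used by LeVeque and Trefethen [13] for the Kreiss matrix theorem. Along $\operatorname{Re}s=-\alpha$, the real and imaginary parts of $K^\sharp$ are rational functions of degree at most $2n+6$. Unless constant, each takes any value at most $2n+6$ times. Their total variation is therefore $\lesssim n\varepsilon/\Omega$. Integration by parts in the inversion integral gives

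$$|e^\sharp(t)|\lesssim\frac{n\varepsilon}{\Omega t}e^{-\alpha t},\qquad t>0. \tag{10}$$

This is the only place where the bound on the order is used.

**Lemma IV.1.** We have $\|e\|_{L^1}\lesssim\eta$, and $|e(t)|\lesssim\varepsilon(\log n)e^{-\alpha t}$ for $t>0$.

*Proof.* By (2) and Plancherel's theorem, $\|e^{\alpha t}e(t)\|_{L^2}\lesssim\varepsilon$. Hence $\|e\|_{L^1}\lesssim\varepsilon/\sqrt\alpha\le\eta$.

For $t\ge1$, take $\Omega=n$ and invert $K^\flat$ along $\operatorname{Re}s=-\alpha$. For $t<1$, take $\Omega=n/t$ and invert along $\operatorname{Re}s=1/t$. In both cases (9) gives $|e^\flat(t)|\lesssim\varepsilon(\log n)e^{-\alpha t}$, and (10) gives $|e^\sharp(t)|\lesssim\varepsilon e^{-\alpha t}$. ∎

Suppose that $\bar\sigma$ is piecewise constant, is bounded by $1$, and has jumps at least $0.9T_0$ apart. Summing the second bound over the jumps gives

$$|e*\bar\sigma|+|(e*\bar\sigma)'|\lesssim\eta. \tag{11}$$

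In particular $|F-F_G|\lesssim\eta$ on $\mathcal I$. By (8), $F$ has a zero $T$ with $|T-T_0|\lesssim\eta$. By (11), this $T$ is regular. We fix it, and call its cycle the *reference cycle*.

### B. The gain from switching intervals to output errors

Define $W(t)=\sum_{j\ge0}(-1)^je(t+jT)$.

**Lemma IV.2.** Let $t_0<t_1<\cdots$ have all consecutive differences in $\mathcal I$. Let $|s_m-t_{m-1}|\le0.2T_0$ for $m\ge1$. Then the lower triangular matrix

$$U_{km}=e^{\beta(t_k-s_m)}W(t_k-s_m),\qquad 1\le m\le k,$$

has operator norm $\lesssim\eta$ on $\ell^2$.

*Proof.* Take $\Omega=n$, and split $W=W^\flat+W^\sharp$.

*The part $W^\sharp$.* Put $j=k-m+1\ge1$, so that $t_k-s_m\ge0.7T_0j$. By (10), the corresponding entry is

$$\lesssim\varepsilon\sum_{l\ge j}l^{-1}e^{-0.7\beta T_0l}.$$

These bounds have sum $\lesssim\varepsilon/\alpha$ over $j$. By Young's inequality, this also bounds the norm.

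*The part $W^\flat$, over all pairs $k,m\ge1$.* For every real $t$,

$$e^{\beta t}W^\flat(t)=\frac1{2\pi}\int_{\mathbb R}\frac{K^\flat(s)}{1+e^{sT}}\,e^{i\omega t}\,d\omega,\qquad s=-\beta+i\omega. \tag{12}$$

Here $|1+e^{sT}|^{-1}\lesssim1/\alpha$. By (9),

$$\sum_{l\in\mathbb Z}\ \sup_{l\le\omega\le l+1}|K^\flat(-\beta+i\omega)|\lesssim\varepsilon\log n .$$

The Montgomery–Vaughan inequality [14] states that, if real numbers $\lambda_k$ are at least $d$ apart, then

$$\int_l^{l+1}\Big|\sum_ku_ke^{i\omega\lambda_k}\Big|^2d\omega\le\Big(1+\frac{2\pi}d\Big)\sum_k|u_k|^2 .$$

Both $(t_k)$ and $(s_m)$ have gaps of at least $T_0/2$. Insert (12) in the bilinear form of the matrix, and apply the Cauchy–Schwarz inequality on each interval $[l,l+1]$. This bounds the norm of the full matrix by a constant times $\eta$.

*Removing the entries with $m>k$.* For these entries,

$$t_k-s_m\le0.2T_0-0.9T_0(m-k-1).$$

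For $t\le T$, the function $W^\flat(t)$ equals $\sum_{j\in\mathbb Z}(-1)^je^\flat(t+jT)$. This is a continuous antiperiodic function, with Fourier coefficients $K^\flat(il\pi/T)/T$ for odd $l$. By (9), it is $\lesssim\varepsilon\log n$. So these entries are $\lesssim\varepsilon(\log n)e^{-0.9\beta T_0(m-k)}$, and they form a matrix of norm $\lesssim\eta$. ∎

The contribution of $K$ to (5) is

$$-2\sum_{j\ge0}(-\zeta)^jW((j+1)T).$$

Apply the lemma with $t_k=kT$ and $s_m=t_{m-1}$. The matrix is then Toeplitz, so its norm is the supremum of its symbol. Hence this contribution is $\lesssim\eta$ on $|\zeta|\le1$. It follows that $\chi_T$ is uniformly close to $\chi_G$ there. By Lemma III.1, the reference cycle is attracting.

### C. Solutions whose output stays small

Take any solution of the RFS. Let $x$ solve (7) with the same signal $\sigma$ and with $x(0)=0$. Then $|x|\le X$, where $X$ depends only on $G$. We can write

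$$y=x_2+d,\qquad d=f-e*\sigma, \tag{13}$$

where the free response $f$ and its derivative are $O(e^{-\alpha t})$. By (2), both $K$ and $sK$ have $L^2$ gain $\lesssim\varepsilon$.

**Lemma IV.3.** There is $y_*>0$, depending only on $G$, such that any solution with $|y(t)|\le y_*$ for all large $t$ slides to the origin.

*Proof.* Consider the bounded, Popov type function

$$\mathcal E=|y|+\frac{x_1^2+a_2x_2^2}{2\gamma}.$$

Almost everywhere, $\frac{d}{dt}|y|=\sigma\dot y$. Hence

$$\dot{\mathcal E}=\kappa\sigma^2+\sigma\dot d+\Big(\frac{a_2\kappa}\gamma-a_1\Big)\sigma x_2-\frac{a_1a_2}\gamma x_2^2 .$$

Since $x_2=y-d$, this gives $\frac\kappa2\sigma^2-\dot{\mathcal E}\lesssim y^2+d^2+\dot d^2$. For large $t$ we have $y^2\le y_*^2\sigma^2$, because $\sigma^2=1$ wherever $y\ne0$. Integrating,

$$\int_0^t\sigma^2\lesssim(y_*^2+\varepsilon^2)\int_0^t\sigma^2+O(1).$$

For small $y_*$ and $\varepsilon$ we conclude that $\sigma\in L^2$, and therefore $z\to0$.

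Now $\dot y=CAz+|CB|\sigma$. If $y$ were nonzero at a sufficiently late time, then $|y|$ would increase at rate at least $|CB|/2$ forever. This is impossible. ∎

### D. All other solutions follow the second order cycle

Assume from now on that $|y|>y_*$ at arbitrarily late times. By Lemma IV.1, eventually $|d|<\nu$, where $\nu$ is a constant multiple of $\eta$. From then on $x$ is a *$\nu$-solution*. By this we mean that it solves (7) with $|\sigma|\le1$, and with $\sigma=\operatorname{sign}x_2$ wherever $|x_2|\ge\nu$.

As $\nu\to0$, any sequence of $\nu$-solutions with bounded initial states has a subsequence converging locally uniformly to a Filippov solution of the second order RFS. This follows from the Arzelà–Ascoli theorem and weak-* compactness of the inputs.

Fix a small $\Delta>0$. Let $\mathcal K$ be the union of the closed $\Delta$-neighbourhood of $\Gamma$ and the set $\{|x|\le X,\ |x_2|\ge y_*/2\}$. By Section III-B there is a time $L>0$ after which all second order solutions from $\mathcal K$ lie within $\Delta/2$ of $\Gamma$.

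By compactness, if $\nu$ is small, every $\nu$-solution from $\mathcal K$ lies within $\Delta$ of $\Gamma$ throughout $[L,2L]$. Restarting at times $L,2L,\dots$ shows that it remains there. Our solution visits $\mathcal K$ at arbitrarily late times, so it eventually stays within $\Delta$ of $\Gamma$.

This neighbourhood meets the band $|x_2|\le\nu$ in two small patches around $\pm(\xi_*,0)$. On these patches, whatever the value of $\sigma$,

$$\pm\dot x_2\ge v:=(\xi_*-\kappa)/2>0 .$$

So $x$ passes through the two patches alternately. Each passage takes time at most $2\nu/v$, and between passages $x$ follows the second order flow.

During the $k$th passage $y$ changes sign, possibly many times. Let $t_k$ and $t_k+\ell_k$ be its first and last zeros in this passage. Number the passages so that $\sigma=(-1)^k$ on $(t_k+\ell_k,t_{k+1})$, and put $\tau_k=t_k-t_{k-1}$.

By choosing $\Delta$ and then $\eta$ small, we make $\tau_k$ as close to $T_0$, and $(-1)^kx(t_k)$ as close to $(\xi_*,0)$, as we wish. Move the time origin to a late passage, so that $t_0=0$. Equation (13) still holds, with a new free response $f$.

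### E. Repeated switchings die out

**Lemma IV.4.** For all large $k$, we have $\ell_k=0$.

*Proof.* Let $\bar\sigma=(-1)^k$ on $[t_k,t_{k+1})$. Put $b=\sigma-\bar\sigma$ and $w=(e*b)'$. Then $|b|\le2$, and $b$ vanishes outside the intervals $[t_k,t_k+\ell_k]$. By (11) and (13), during every late passage,

$$(-1)^k\dot y\ge v/2-|w|. \tag{14}$$

Since $y$ vanishes at $t_k$ and at $t_k+\ell_k$, integration and the Cauchy–Schwarz inequality give

$$\ell_k\lesssim\int_{t_k}^{t_k+\ell_k}w^2 .$$

The causal map $b\mapsto w$ has $L^2$ gain $\lesssim\varepsilon$. Hence, uniformly in $N$,

$$\sum_{k\le N}\ell_k\lesssim\varepsilon^2\sum_{k\le N}\ell_k+O(1).$$

So $\sum\ell_k<\infty$, and $b\in L^2$.

Now $w=e(0^+)b+e'*b$, where $e'\in L^2$ is the derivative of $e$ on $t>0$. The first term is at most $2\kappa\varepsilon$ in magnitude, and the second tends to zero. By (14), $y$ is strictly monotone during every sufficiently late passage. ∎

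### F. The switching intervals converge

Move the time origin once more, so that $\ell_k=0$ for all $k\ge0$. Write $(\xi_k,\delta_k)=(-1)^kx(t_k)$. Let $(\bar\xi,\bar\delta)$ be the corresponding value for the periodic response of (7) to the reference square wave. For a sequence $u$, put

$$\|u\|_N^2=\sum_{k=1}^Ne^{2\beta t_k}u_k^2 .$$

The $O(1)$ terms below do not depend on $N$.

*From $\delta$ to $\tau$.* The flow of (7) with $\sigma=1$ takes $(\xi_{k-1},\delta_{k-1})$ to $-(\xi_k,\delta_k)$ in time $\tau_k$. By transversality and the implicit function theorem,

$$(\xi_k,\tau_k)=\Psi(\xi_{k-1},\delta_{k-1},\delta_k),\qquad(\bar\xi,T)=\Psi(\bar\xi,\bar\delta,\bar\delta).$$

The map $\Psi$ depends only on $G$, and is smooth on a small box around $(\xi_*,0,0)$. By Theorem III.2, we may assume that $|\partial\Psi_1/\partial\xi|\le\rho_1:=(1+\rho)/2$ on this box. Decrease $\alpha_0$ so that $\rho_1e^{\alpha_0T_0}<1$. The mean value theorem gives

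$$|\xi_k-\bar\xi|-\rho_1|\xi_{k-1}-\bar\xi|\lesssim|\delta_{k-1}-\bar\delta|+|\delta_k-\bar\delta| .$$

Hence $\|\xi-\bar\xi\|_N\lesssim\|\delta-\bar\delta\|_N+O(1)$. Since $\Psi_2$ is Lipschitz,

$$\|\tau-T\|_N\lesssim\|\delta-\bar\delta\|_N+O(1). \tag{15}$$

*From $\tau$ to $\delta$.* Let $\sigma_m$ be the $\pm1$ signal on $\mathbb R$ that agrees with $\sigma$ after $t_m$, and whose remaining switchings are at $t_m-jT$, $j\ge0$. Since $y(t_k)=0$ and $F(T)=0$,

$$\delta_k=(-1)^k(e*\sigma_0)(t_k)+O(e^{-\alpha t_k}),\qquad \bar\delta=(-1)^k(e*\sigma_k)(t_k).$$

To pass from $\sigma_m$ to $\sigma_{m-1}$, place the jumps before $t_m$ at $t_m-\theta-jT$, $j\ge0$, and move $\theta$ from $T$ to $\tau_m$. These jumps have sizes $2(-1)^{m-1-j}$. So for $k\ge m$, the $\theta$-derivative of the convolution at $t_k$ is $2(-1)^{m-1}W(t_k-t_m+\theta)$. Telescoping,

$$\delta_k-\bar\delta=-2\sum_{m=1}^k(-1)^{k-m}(\tau_m-T)\int_0^1W\big(t_k-s_m(\lambda)\big)\,d\lambda+O(e^{-\alpha t_k}),$$

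where $s_m(\lambda)=t_{m-1}+(1-\lambda)(\tau_m-T)\le t_m$. Apply Lemma IV.2 for each $\lambda$. Since $\beta<\alpha$, we get

$$\|\delta-\bar\delta\|_N\lesssim\eta\,\|\tau-T\|_N+O(1). \tag{16}$$

For small $\eta$, (15) and (16) bound $\|\tau-T\|_N$ uniformly in $N$. Thus $\tau_k\to T$ exponentially, and $t_k-kT$ converges.

So $\sigma$ differs from a translate of the reference square wave only on one interval per switching, and the lengths of these intervals tend to zero. Since $A$ is stable, $z$ converges to the reference cycle. Together with the Appendix, this proves Theorem III.3(a). ∎

## V. Case of an error above the threshold

We first add resonators at odd harmonics of the cycle, so that $F$, $F'$ and $F''$ all vanish at $T_0$. One more resonator then splits this degenerate zero into as many simple zeros as we like.

### A. Resonators at the odd harmonics

Let $m=\lfloor(n-4)/4\rfloor\ge2$ and $\Lambda=\{1,3,\dots,2m-1\}$. Put

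$$\omega_0=\frac\pi{T_0},\qquad q=e^{-2\alpha T_0},\qquad L=\sum_{k\in\Lambda}\frac1k,\qquad D=\sum_{k\in\Lambda}\Big(1-\frac1{k^2}\Big).$$

Then $\log n\lesssim L\le m\lesssim D$. Let $K_1$ be the plant with step response

$$h_1(t)=te^{-2\alpha t}\sum_{k\in\Lambda}\frac{a\sin k\omega_0t+b(\cos\omega_0t-\cos k\omega_0t)}{k^2}.$$

It is strictly proper, has zero DC gain, and has order at most $4m$. At the times $jT_0$,

$$h_1(jT_0)=0,\qquad(-1)^jh_1'(jT_0)=\pi aL\,jq^j,$$

$$(-1)^jh_1''(jT_0)=2\omega_0aL(1-2\alpha jT_0)q^j+\pi\omega_0bD\,jq^j .$$

Let $F_1$ be the function (4) of $G+K_1$. Then $F_1(T_0)=0$, and

$$F_1'(T_0)=F_G'(T_0)+2\pi aL\sum_{j\ge1}j^2q^j,$$

$$F_1''(T_0)=F_G''(T_0)+4\omega_0aL\sum_{j\ge1}j^2(1-2\alpha jT_0)q^j+2\pi\omega_0bD\sum_{j\ge1}j^3q^j .$$

Choose $a$, and then $b$, so that both derivatives vanish. The sums $\sum j^2q^j$ and $\sum j^3q^j$ are comparable to $\alpha^{-3}$ and $\alpha^{-4}$. Hence

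$$|a|\lesssim\frac{\alpha^3}L,\qquad|b|\lesssim\frac{\alpha^4}m,\qquad F_1(T)=O(|T-T_0|^3). \tag{17}$$

It follows that $|h_1|+|h_1'|\lesssim\alpha^3(1+t)e^{-2\alpha t}$. By (3), adding $K_1$ changes $y_{T_0}$ by $\lesssim\alpha$ in $C^1$. So $T_0$ is regular for $G+K_1$, provided $\alpha_0$ is small.

### B. The size of the perturbation

We can write

$$K_1(s)=s\sum_{\pm k\in\Lambda}\frac{u_k}{(s+2\alpha-ik\omega_0)^2},\qquad|u_k|\lesssim\frac{\alpha^3}{Lk^2}.$$

On the line $s=-\alpha+i\omega$ we have $1/|G|\lesssim1+|\omega|$. Also $1+\omega^2\lesssim k^2+(\omega-k\omega_0)^2$. Therefore

$$\Big|\frac{K_1}G\Big|\lesssim\frac{\alpha^3}L\sum_{\pm k\in\Lambda}\Big(\frac1{\alpha^2+(\omega-k\omega_0)^2}+\frac1{k^2}\Big)\lesssim\frac\alpha L\lesssim\frac\alpha{\log n}. \tag{18}$$

The resonance peaks are separated, so they do not accumulate in (18). Their effects on $F_1'$ do accumulate, and this gains the factor $L$.

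### C. The degenerate cycle has just one critical multiplier

**Lemma V.1.** Let $\chi$ be the function (5) of $G+K_1$ at $T_0$. If $\alpha_0$ is small, then the only zero of $\chi$ in $|\zeta|\le1$ is a simple zero at $1$.

*Proof.* Put $R=\chi_G/\chi_G(1)$. By the choice of $a$, we have $\chi/\chi_G(1)=R-Q$, where

$$Q(\zeta)=\frac{\sum_{j\ge1}jq^j(1+\dots+\zeta^{j-1})}{\sum_{j\ge1}j^2q^j}=\frac{(1-q)(1-q^2\zeta)}{(1+q)(1-q\zeta)^2}.$$

With $q_1=q(1+q)/2$, direct calculation gives

$$\frac{R-Q}{1-\zeta}=\frac{2q}{1+q}\cdot\frac{1-q_1\zeta}{(1-q\zeta)^2}-\frac{1-R}{1-\zeta}. \tag{19}$$

On the closed disc, the last term is bounded by a constant $c>0$ that depends only on $G$. Also

$$|1-q\zeta|\le|1-q_1\zeta|+(q-q_1)\le2|1-q_1\zeta| .$$

For $q\ge1/2$, the first term on the right of (19) therefore has magnitude at least $1/(3|1-q\zeta|)$. So (19) is nonzero where $|1-q\zeta|<1/(3c)$. For small $\alpha_0$ this region contains $\zeta=1$.

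On the rest of the disc, $|Q|\le18c^2(1-q)$. For small $\alpha_0$ this is less than the minimum of $|R|$ on the disc, which is positive by Section III-B. ∎

### D. Splitting the degenerate cycle

Now keep $n$, $\alpha$ and $K_1$ fixed. Put $\mu=\alpha^2/\log n$ and $\Omega=2\pi N/T_0$, where $N$ is a large integer. Let

$$K_2(s)=\frac{\mu s}{\Omega\,\big((s+2\alpha)^2+\Omega^2\big)},\qquad P=G+K_1+K_2 .$$

The step response of $K_2$ is $h_2(t)=\mu\Omega^{-2}e^{-2\alpha t}\sin\Omega t$. The order of $P$ is at most $4m+4\le n$. For $s=-\alpha+i\omega$, with $\omega\ge0$ and $\Omega\ge1$,

$$\Big|\frac{K_2}G\Big|\lesssim\frac{\mu(1+\omega)^2}{\Omega(\omega+\Omega)\max(\alpha,|\omega-\Omega|)}\lesssim\frac\mu\alpha=\frac\alpha{\log n}.$$

Together with (18), this shows that $P\in\mathcal P(n,\alpha,c_2\alpha/\log n)$ for all large $N$, with $c_2$ depending only on $G$.

Put $T=T_0+\theta/\Omega$. By (4) and (17), as $N\to\infty$,

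$$\Omega^2F(T_0+\theta/\Omega)\longrightarrow2\mu\sum_{j\ge1}(-q)^j\sin j\theta=-\frac{2\mu q\sin\theta}{1+2q\cos\theta+q^2}.$$

The convergence is in $C^1$ on compact sets of $\theta$. So for large $N$, the function $F$ has simple zeros

$$T^{(l)}=T_0+\frac{l\pi+o(1)}\Omega,\qquad l=0,1,\dots,2M-2 .$$

At these zeros, $F'<0$ for even $l$ and $F'>0$ for odd $l$.

We have $T^{(l)}\to T_0$ and $|h_2|+|h_2'|\lesssim\Omega^{-1}e^{-2\alpha t}$. So each $T^{(l)}$ is regular for large $N$. For the same reason, $\chi_{T^{(l)}}\to\chi$ uniformly on a disc of radius greater than one.

By Lemma V.1 and Hurwitz's theorem, $\chi_{T^{(l)}}$ has exactly one zero in some fixed disc of radius greater than one. This zero is simple, real, and close to $1$.

Finally, $\chi_{T^{(l)}}(0)<0$ and $\chi_{T^{(l)}}(1)=F'(T^{(l)})$. So the zero exceeds $1$ for even $l$, and lies in $(0,1)$ for odd $l$. By Lemma III.1, the cycles are alternately attracting and unstable. By (6), none has $\pm1$ as an eigenvalue of $J$, so all are isolated. This proves Theorem III.3(b). ∎

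## VI. Case of a third order plant

Put $\mu=1/(\pi M)$. We shall choose $\nu>0$ small, and then $p>0$ small. With $a=\nu-\mu^2\nu^2$, consider

$$P(s)=\frac a{s+p}-\frac{\nu(1+\mu)s+1+\nu^2}{(s+\nu)^2+1}.$$

This plant is stable, and its DC gain $a/p-1$ is positive. Its numerator is a quadratic with positive constant term and leading coefficient $-\mu\nu(1+\mu\nu)<0$. So it has one positive and one negative zero. It is a plant of the form (1) in series with one stable, minimum phase, first order compensator.

### A. The candidate half periods

Put $\lambda=-\nu+i$ and $c=1+i\mu\nu$. Then

$$H(t)=-\frac ape^{-pt}+\operatorname{Re}(ce^{\lambda t}).$$

Write $u=t-T/2$. Equation (3) becomes

$$y_T(t)=1+\frac ap\Big(\frac{e^{-pu}}{\cosh(pT/2)}-1\Big)-\operatorname{Re}\frac{ce^{\lambda u}}{\cosh(\lambda T/2)} .$$

This expression extends analytically to $p=0$, where the second term becomes $-au$. Simple, regular zeros of $F$ persist for small $p>0$. So it suffices to find $M$ of them at $p=0$.

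Fix $N\in\{1,\dots,M\}$. Put $T=2\pi N-2\nu\theta$, with $\theta$ bounded, and $w=\nu(T/2+i\theta)$. Then

$$y_T(t)=1-au-\varrho e^{-\nu u}\cos(t+\psi),\qquad\varrho e^{i\psi}=\frac{ce^{i\nu\theta}}{\cosh w}. \tag{20}$$

As $\nu\to0$ with $M$ fixed,

$$\varrho=1+\frac{\nu^2}2\Big(\mu^2+\theta^2-\frac{T^2}4\Big)+O(\nu^4),\qquad\psi=\nu(\theta+\mu)+O(\nu^2).$$

At $t=0$ we get

$$y_T(0)=\frac{aT}2-\operatorname{Re}(c\tanh w)=\mu\nu^2\Big(\theta-\frac NM\Big)+O(\nu^3).$$

This function is analytic in $(\nu,\theta)$. So it has a simple zero at $\theta=N/M+O(\nu)$. We fix this value, and note that $N/M>\mu$.

### B. Every candidate is a limit cycle

Differentiating (20) gives

$$\dot y_T(0)=\nu(\theta+\mu)+O(\nu^2)>0,\qquad\dot y_T(T)=-\nu(\theta-\mu)+O(\nu^2)<0 .$$

Also $\ddot y_T=\cos t+O(\nu)$, so $y_T$ is convex on $[0,1]$ and on $[T-1,T]$. Hence it is positive on $(0,1]$ and on $[T-1,T)$.

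On $[1,T-1]$, bound the cosine in (20) by one:

$$y_T(t)\ge\nu^2\Big(\frac{t(T-t)}2+\mu^2u-\frac{\mu^2+\theta^2}2\Big)+O(\nu^3).$$

For small $\nu$ we have $t(T-t)>5$, $\mu^2|u|\le\mu<1/3$, and $\mu^2+\theta^2<2$. So the bracket exceeds $1$, and $T$ is regular.

For small $p>0$ we thus have $M$ symmetric, unimodal periodic solutions. For each of them $\chi_T(1)=F'(T)\ne0$. Moreover

$$\chi_T(-1)=-2\sum_{j\text{ odd}}g(jT)\longrightarrow-\infty\qquad\text{as }p\to0,$$

because $g$ contains the term $ae^{-pt}$. By (6), the Jacobian $J^2$ of the full return map does not have the eigenvalue $1$. So each periodic solution is a limit cycle.

By Liouville's formula, the determinant of $J$ on the switching plane has magnitude

$$e^{-(2\nu+p)T}\,\frac{\dot y_T(0)}{|\dot y_T(T)|}.$$

This is close to $(\theta+\mu)/(\theta-\mu)>1$, so the cycles are unstable. This proves Theorem III.4. ∎

## Appendix: Solutions that slide to the origin

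For the plants of Theorem III.3(a), these solutions start in a set of measure zero.

Such a plant has $CB<0$. It has a zero, so its order is at least two, and $C$ and $CA$ are linearly independent. Hence

$$\mathcal Z=\{z:\ Cz=0,\ |CAz|=|CB|\}$$

has codimension two.

A solution that reaches the switching plane from $y>0$ has $CAz\le-|CB|$. One that reaches it from $y<0$ has $CAz\ge|CB|$. Outside $\mathcal Z$, the solution crosses uniquely and transversally. Crossings cannot accumulate in finite time, because $CAz$ changes by at least $2|CB|$ between consecutive ones.

So a solution that starts off the switching plane, and eventually stays in it, must hit $\mathcal Z$ after finitely many transversal crossings. Following such solutions backwards from $\mathcal Z$ covers their initial states by countably many smooth images of manifolds of codimension one. These images and the switching plane have measure zero.
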